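# On the Sample Complexity of Learning Subtractive Mixtures and Signed Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A subtractive mixture is a probability density that is a linear combination of simple densities, with negative coefficients allowed. Its deep counterparts are sum-product networks (SPNs) with signed or complex weights, including squared and sum-of-squares circuits. These models can be far more compact than models with nonnegative weights, but their components may cancel to arbitrary precision.

We show that for Gaussian components this freedom has almost no statistical cost. Subtractive mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned to total variation error $\epsilon$ from $O(kd^2\log(2kd)/\epsilon^2)$ samples, with no assumption on the weights, means or covariances. This is optimal up to logarithmic factors. The best earlier bound that we know of is $O(k^4d^4/\epsilon^2)$.

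More generally, consider signed, squared and sum-of-squares SPNs with $p$ parameters, in which any two leaf scopes are equal or disjoint. We show that they can be learned from $\widetilde O(p/\epsilon^2)$ samples at any depth. All our learners are proper and agnostic.

The proof resembles the leaf-replacement strategy of Aden-Ali and Ashtiani (2020). With negative weights the leaves have to be compressed jointly. We do this by proving a singly exponential bound on the cancellation between separated groups of Gaussians.

## 1 Introduction

An ordinary mixture model can only add mass, so it may need many components to describe a density with a hole. A *subtractive* mixture can also remove mass (Zhang and Zhang, 2005; Rabusseau and Denis, 2014). A convenient way to keep the result nonnegative is to square a signed combination, or to add several such squares. This gives positive semidefinite (PSD) models (Rudi and Ciliberto, 2021), squared circuits (Loconte et al., 2024) and sum-of-squares circuits (Loconte et al., 2025). Squared circuits can be exponentially smaller than structured circuits with nonnegative weights (Loconte et al., 2024).

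Does a smaller model of this kind also need less data? For nonnegative weights, counting parameters gives the answer. Mixtures of $k$ Gaussians in $\mathbb R^d$ have sample complexity $\widetilde\Theta(kd^2/\epsilon^2)$ (Ashtiani et al., 2020). Aden-Ali and Ashtiani (2020) extended the upper bound to tree structured SPNs. Their idea is to replace each leaf by an approximation with a short description, ignore the leaves that are negligible, and show that the total error does not grow with the depth.

These arguments use nonnegativity twice. Every sample can be attributed to a component, and a small error in a component causes a small error in the model. Both facts fail under subtraction. Let $\varphi$ be the standard normal density and consider
$$
f_h(x)=\varphi(x)\,\frac{\cosh(hx)-1}{e^{h^2/2}-1}.
$$
This density is a combination of three Gaussians, with weights of order $h^{-2}$. As $h\to0$ the three components merge, while $f_h$ tends to the bimodal density $x^2\varphi(x)$. No fixed accuracy in the individual components is enough to recover $f_h$.

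To our knowledge, the only general bound for signed weights is $O(k^4d^4/\epsilon^2)$, which follows from the VC dimension bounds of Karpinski and Macintyre (1997). We close the gap to the lower bound, up to logarithmic factors, and extend the result to deep signed models.

Our main tool is a joint approximation theorem. Any $k$ Gaussians have simple stand-ins such that *every* linear combination of the Gaussians is matched, in relative error, by the same combination of the stand-ins. This guarantee passes through an SPN regardless of its depth and the signs of its weights.

### 1.1 Notation

We write $[k]=\{1,\dots,k\}$, $|x|$ for the Euclidean norm and $\|f\|_\nu$ for the $L_\nu$ norm. All Gaussians are nondegenerate. A *quadratic* is a real polynomial of degree at most two. For $f=\sum_i w_iN_i$ and a set of indices $I$, put $f_I=\sum_{i\in I}w_iN_i$.

The letter $C$ denotes an absolute constant that may change between occurrences. In the proofs $k$ is only an upper bound on the number of terms, so we assume $k\ge2$.

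## 2 The Distribution Learning Framework

The total variation distance is $\mathrm{TV}(f,g)=\sup_A|f(A)-g(A)|$, where $A$ ranges over Borel sets. For densities it equals $\frac12\|f-g\|_1$.

**Definition 1 (Agnostic learning).** A class $\mathcal F$ of densities is *$K$-agnostically learnable* with $M(\epsilon,\delta)$ samples if there is a learner with the following guarantee. For all $\epsilon,\delta\in(0,1)$ and every distribution $g$, given $M(\epsilon,\delta)$ i.i.d. samples from $g$, it returns $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,
$$
\mathrm{TV}(g,\hat f)\le K\inf_{f\in\mathcal F}\mathrm{TV}(g,f)+\epsilon .
$$

When $g\in\mathcal F$, this is proper PAC-learning.

## 3 Main Results

We begin with the shallow case.

**Theorem 2 (Informal).** Subtractive mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned from $O(kd^2\log(2kd)/\epsilon^2)$ samples.

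The same count of parameters governs deep models.

**Theorem 3 (Informal).** Fix an SPN structure with $s$ weights and $k$ Gaussian leaves of dimension at most $d$, in which any two leaf scopes are equal or disjoint. The signed, squared and sum-of-squares models with this structure can be learned from $\widetilde O((kd^2+s)/\epsilon^2)$ samples.

The structure may be any directed acyclic graph (DAG). The condition on scopes holds, for instance, if all leaves are univariate or if all leaves involve every variable. As an example, the square of a combination of $k$ Gaussians has $\binom{k+1}{2}$ components, yet $\widetilde O(kd^2/\epsilon^2)$ samples suffice to learn it.

**Remark 4 (Tightness).** An ordinary Gaussian mixture is a subtractive mixture. It is also a sum of $k$ squares of scaled Gaussians. The $\widetilde\Omega(kd^2/\epsilon^2)$ lower bound of Ashtiani et al. (2020) therefore shows that Theorem 2 is optimal up to logarithmic factors. The same holds for Theorem 3 in the worst case over structures.

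Aden-Ali and Ashtiani (2020) can use any compressible class of leaves. No such general statement holds for signed weights, so our proofs must use something specific to Gaussians.

**Proposition 5.** There is a class of densities that has an $\epsilon$-net in TV distance of size $O(\log(2/\epsilon))$ for every $\epsilon\in(0,1)$, but whose two-component subtractive mixtures cannot be PAC-learned from any finite number of samples.

## 4 Signed Sum-Product Networks

### 4.1 Structures and Their Distributions

**Definition 6 (Aligned structure).** A *structure* $\mathcal S$ over $\mathbb R^n$ is a DAG of leaves, sum nodes and product nodes. Each node has a nonempty *scope* contained in $[n]$.

1. The children of a sum node have the same scope as the node, and each edge to a child carries a weight.
2. The scopes of the children of a product node partition the scope of the node.
3. One or more nodes of scope $[n]$ are marked as outputs.

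The structure is *aligned* if any two leaf scopes are equal or disjoint. The distinct leaf scopes are then called *blocks*.

Assign a Gaussian density to each leaf and a number to each weight. Evaluating the graph gives output functions $c_1,c_2,\dots$ on $\mathbb R^n$.

**Definition 7 (Signed and squared models).** The class $\mathrm{Lin}(\mathcal S)$ consists of all probability densities of the form $\kappa c_1$, with real weights and $\kappa\in\mathbb R$. The class $\mathrm{Sq}(\mathcal S)$ consists of all probability densities of the form $\kappa\sum_l|c_l|^2$, with $\kappa>0$ and weights from a fixed field, either $\mathbb R$ or $\mathbb C$.

Suppose that $\mathcal S$ is aligned, with $k$ leaves, $s$ weights and $m\le k$ blocks. Let $x_b$ denote the variables of block $b$, and $N_{b,i}$ its leaves. Every output is a *multilinear form* in the leaves:
$$
c(x)=\sum_{i_1,\dots,i_m}\Phi_{i_1\dots i_m}\prod_{b=1}^m N_{b,i_b}(x_b). \tag{1}
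$$
Each coefficient is a polynomial of degree at most $s$ in the weights. This follows by induction on the graph: the children of a product node share no descendants, so no monomial contains a weight twice.

For complex weights we treat the real and imaginary parts of an output as two outputs. We may therefore assume that all coefficients in (1) are real polynomials of degree at most $s$ in at most $2s$ real parameters.

### 4.2 Joint Closeness

The next notion takes the place of the $(\epsilon,\alpha)$-similarity of Aden-Ali and Ashtiani (2020).

**Definition 8 (Jointly close).** Functions $\tilde N_1,\dots,\tilde N_k$ are *jointly $\eta$-close* to $N_1,\dots,N_k$ in $L_\nu$ if, for all $w\in\mathbb R^k$,
$$
\Big\|\sum_i w_i(\tilde N_i-N_i)\Big\|_\nu\le\eta\,\Big\|\sum_i w_iN_i\Big\|_\nu .
$$

### 4.3 Main Results: Formal

Section 7 contains the proofs.

**Theorem 2.** The class of probability densities $\sum_{i=1}^k w_iN_i$, with $w\in\mathbb R^k$ and Gaussians $N_i$ on $\mathbb R^d$, is $4$-agnostically learnable with
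$$
O\!\left(\frac{kd^2\log(2kd)+\log(1/\delta)}{\epsilon^2}\right)\text{ samples.}
$$

**Theorem 3.** Let $\mathcal S$ be an aligned structure with $s$ weights and $k$ leaves of dimension at most $d$. Put $p=kd^2+s$.

(a) $\mathrm{Lin}(\mathcal S)$ is $4$-agnostically learnable with $O\big((p\log(2p)+\log(1/\delta))/\epsilon^2\big)$ samples.

(b) Both $\mathrm{Lin}(\mathcal S)$ and $\mathrm{Sq}(\mathcal S)$ are $3$-agnostically learnable with
$$
O\!\left(\frac{p\log\big(2p\log(3/\epsilon)\big)+\log(1/\delta)}{\epsilon^2}\right)\text{ samples.}
$$

## 5 Distinguishing Families

A sample compression scheme describes a distribution by a few sample points and bits, and the learner tries every description. Our descriptions will consist of a few real numbers. We therefore count the ways in which they can behave on a sample.

### 5.1 Formal Definition

For a family $\mathcal A$ of Borel sets, write $\|f-g\|_{\mathcal A}=\sup_{A\in\mathcal A}|f(A)-g(A)|$.

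**Definition 9.** The family $\mathcal A$ is *$(\alpha,\beta)$-distinguishing* for $\mathcal F$ if, for all $f,f'\in\mathcal F$,
$$
\|f-f'\|_{\mathcal A}\ge(1-\alpha)\mathrm{TV}(f,f')-\beta .
$$

We will bound the VC dimension of such families with the following fact.

**Lemma 10 (Warren, 1968; see Goldberg and Jerrum, 1995).** Let $M\ge P$ and $\Delta\ge1$. Any $M$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta M/P)^P$ sign vectors in $\{-,0,+\}^M$.

### 5.2 From Distinguishing to Learning

The next lemma is the minimum distance method of Yatracos (1985), with some slack.

**Lemma 11.** Suppose that $\mathcal A$ is $(\alpha,\beta)$-distinguishing for $\mathcal F$, where $\alpha<1$, and has VC dimension at most $V\ge1$. From $O((V+\log(1/\delta))/\epsilon^2)$ samples of any $g$, one can find $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,
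$$
\mathrm{TV}(g,\hat f)\le\Big(1+\frac{2}{1-\alpha}\Big)\inf_{f\in\mathcal F}\mathrm{TV}(g,f)+\frac{\beta+\epsilon}{1-\alpha}.
$$

*Proof.* Since $L_1$ is separable, we may take $\mathcal A$ countable. By the VC inequality (Devroye and Lugosi, 2001, Chapters 3 and 4), the empirical measure $\hat g$ satisfies $\|\hat g-g\|_{\mathcal A}\le\epsilon/3$ with probability at least $1-\delta$.

Choose $\hat f\in\mathcal F$ that minimizes $\|\hat f-\hat g\|_{\mathcal A}$ to within $\epsilon/3$. For every $f\in\mathcal F$,
$$
(1-\alpha)\mathrm{TV}(f,\hat f)-\beta\le\|f-\hat f\|_{\mathcal A}\le2\|f-\hat g\|_{\mathcal A}+\epsilon/3\le2\,\mathrm{TV}(f,g)+\epsilon .
$$
The triangle inequality finishes the proof. ∎

## 6 Compressing Signed SPNs

We first specify how leaves are described. Fix an integer $D\ge1$. Let $E_D$ be the Taylor polynomial of $e^t$ at $0$ of degree $10D$. Its error on $[-2D,0]$ is at most $(2D)^{10D}/(10D)!\le(e/5)^{10D}$. Hence
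$$
|E_D(t)-e^t|\le2^{-D}e^t\qquad\text{for }t\in[-2D,0]. \tag{2}
$$
For a quadratic $P$ with $P(0)=0$, let $T_D(P;y)$ be the Taylor polynomial of $e^{P(y)}$ at $y=0$ of total degree $D$. As a polynomial in $y$ and the coefficients of $P$ together, it has degree at most $2D$.

**Definition 12 (Codes and decoding).** A *code* for a list of leaves on $\mathbb R^d$ assigns to leaf $i$ a number $a_i$, a point $z_i\in\mathbb R^d$, and quadratics $P_i$ and $S_i$ with $P_i(0)=0$. Put $S(x)=\max_iS_i(x)$. The *decoded leaves* are $\tilde N_i=e^{S}\lambda_i$, where
$$
\lambda_i(x)=a_i\cdot\mathbf 1\big[S_i(x)-S(x)\ge-2D\big]\cdot E_D\big(S_i(x)-S(x)\big)\cdot T_D(P_i;x-z_i).
$$

A code uses $O(d^2)$ real numbers per leaf. For fixed $x$, each $\lambda_i(x)$ is a piecewise polynomial function of the code. The factor $e^S$ is positive and common to all leaves, so it will not affect comparisons.

**Theorem 13 (Joint compression of Gaussians).** Let $\nu\in\{1,2\}$, $\eta\in(0,1)$ and $D\ge(kd)^C+\log_2(1/\eta)$. Every list of at most $k$ Gaussians on $\mathbb R^d$ has a code whose decoded leaves are jointly $\eta$-close to it in $L_\nu$.

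### 6.1 Overview of Our Techniques

We group the Gaussians into clusters of nearly identical ones and treat two kinds of cancellation separately.

Inside a cluster, cancellation can be arbitrarily strong. We divide by one member of the cluster and take a Taylor expansion, without rounding any parameter. Taylor expansion is linear, so the cancellation carries over to the expansion. We show that the remainder is small compared with what is left after cancellation.

Between clusters, cancellation is limited: the norm of a cluster's contribution is at most $\exp((kd)^C)$ times the norm of the whole combination. At each point we can therefore discard the clusters that are negligible on this scale and approximate the others to $(kd)^C$ bits.

It matters that this bound is singly exponential. The degree $D$ is proportional to the number of bits, and the sample complexity is proportional to $\log D$. A doubly exponential bound would cost an extra power of $k$.

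### 6.2 Results

The following lemma controls both kinds of cancellation. It is proved in Appendix A. For a Gaussian $N_j$ with mean $\mu_j$, put
$$
\psi_j=\sqrt{N_j}\,\big/\,\big\|\sqrt{N_j}\big\|_\nu .
$$

**Lemma 14 (Cluster bound).** Let $\nu\in\{1,2\}$. Consider a list of at most $k$ Gaussians $N_i$ on $\mathbb R^d$ and an index $j$. There is a set of indices $I\ni j$, depending only on the list and on $j$, with the following property. For every real combination $f=\sum_iw_iN_i$, the entire function $G=f_I/N_j$ satisfies
$$
N_j(x)\,\big|G\big(\mu_j+\zeta(x-\mu_j)\big)\big|\le e^B\|f\|_\nu\,\psi_j(x)
$$
for all $x\in\mathbb R^d$ and all $\zeta\in\mathbb C$ with $|\zeta|\le2$. Here $B=(kd)^C$.

*Proof of Theorem 13.*

*Encoding.* Pick an index $j$, take the set $I$ given by Lemma 14, and call it a cluster with center $j$. Remove $I$ from the list and repeat. This partitions the list into at most $k$ clusters, independently of any weights.

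For $i$ in the cluster with center $j$, set $z_i=\mu_j$ and $S_i=\log\psi_j^2$. Define $a_i$ and $P_i$ by
$$
N_i(x)/\psi_j(x)^2=a_i\,e^{P_i(x-z_i)},\qquad P_i(0)=0 .
$$

*Decoding.* Fix $f=\sum_iw_iN_i$. By Lemma 14 with $\zeta=1$, removing a cluster multiplies the norm of the remaining combination by at most $1+e^B$. So the inequality of Lemma 14 holds for every cluster, with the original $f$ and with $e^B$ replaced by $\Lambda=(1+e^B)^k$.

Fix a cluster $I$ with center $j$, and put
$$
U_I(x)=\sum_{i\in I}w_ia_iT_D(P_i;x-\mu_j).
$$
This is the degree $D$ Taylor polynomial of $\zeta\mapsto(f_I/\psi_j^2)(\mu_j+\zeta(x-\mu_j))$, evaluated at $\zeta=1$. Since $\psi_j^2$ is a constant multiple of $N_j$, Cauchy's estimates on $|\zeta|=2$ give
$$
|f_I-\psi_j^2U_I|\le2^{-D}\Lambda\|f\|_\nu\psi_j,\qquad|\psi_j^2U_I|\le2\Lambda\|f\|_\nu\psi_j. \tag{3}
$$

Let $\Psi=e^{S/2}$. This is the maximum of $\psi_j$ over the centers, so $\|\Psi\|_\nu\le k$. Write $\tilde f_I=\sum_{i\in I}w_i\tilde N_i$. At each point $x$ there are two cases.

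- If $\psi_j(x)<e^{-D}\Psi(x)$, the cluster is negligible and $\tilde f_I(x)=0$. The error is $|f_I(x)|\le e^{-D}\Lambda\|f\|_\nu\Psi(x)$.
- Otherwise, (2) gives $\tilde f_I(x)=(1+\theta)\psi_j(x)^2U_I(x)$ with $|\theta|\le2^{-D}$. By (3), the error is at most $3\cdot2^{-D}\Lambda\|f\|_\nu\Psi(x)$.

Summing over the clusters and taking norms bounds the total error by $3k^22^{-D}\Lambda\|f\|_\nu$. For the stated $D$, this is at most $\eta\|f\|_\nu$. ∎

Joint closeness passes through a signed SPN with no dependence on depth.

**Lemma 15.** Let $c$ be a multilinear form (1). In each of its $m$ blocks, replace the leaves by functions that are jointly $\eta$-close to them in $L_\nu$, where $m\eta\le1$. The resulting function $\tilde c$ satisfies $\|\tilde c-c\|_\nu\le2m\eta\|c\|_\nu$.

*Proof.* Let $c^{(b)}$ be the result of replacing the leaves of the first $b$ blocks. Fix all variables outside block $b$. Then $c^{(b-1)}$ is a linear combination of the leaves of block $b$, and $c^{(b)}$ is the same combination of their replacements.

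Apply Definition 8, raise both sides to the power $\nu$, and integrate over the other variables. This gives $\|c^{(b)}-c^{(b-1)}\|_\nu\le\eta\|c^{(b-1)}\|_\nu$. Therefore
$$
\|\tilde c-c\|_\nu\le\big((1+\eta)^m-1\big)\|c\|_\nu\le2m\eta\|c\|_\nu .\qquad∎
$$

## 7 Additional Proofs

### 7.1 Proof of Theorem 3

Fix $\eta\in(0,1)$. Choose $D$ large enough for Theorem 13 to apply to $2k$ Gaussians of dimension at most $d$, with accuracy $\eta/2k$. We can do so with $\log D=O(\log(2p\log(3/\eta)))$.

*The family.* Take two copies of $\mathcal S$ and pool their leaves block by block. Choose weights and a constant $\kappa$ for each copy, and one code for each pooled block. Evaluate both models with the decoded leaves, and call the results $\tilde f$ and $\tilde f'$. Let $\mathcal A$ consist of all sets $\{x:\tilde f(x)>\tilde f'(x)\}$ obtained in this way. It is indexed by $P=O(p)$ real parameters.

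*The family is distinguishing.* Let $f,f'$ belong to the class. Use their own weights and constants, together with the codes that Theorem 13 gives for their pooled leaves. Take $\nu=1$ for $\mathrm{Lin}(\mathcal S)$ and $\nu=2$ for $\mathrm{Sq}(\mathcal S)$.

Put $h=f-f'$, $\tilde h=\tilde f-\tilde f'$ and $A=\{\tilde h>0\}$. On the symmetric difference of $A$ and $\{h>0\}$ we have $|h|\le|h-\tilde h|$. Hence
$$
\int_Ah\ge\mathrm{TV}(f,f')-\|h-\tilde h\|_1. \tag{4}
$$

For $\mathrm{Lin}(\mathcal S)$, the difference $h$ is itself a multilinear form in the pooled leaves. Lemma 15 gives $\|h-\tilde h\|_1\le\eta\|h\|_1=2\eta\,\mathrm{TV}(f,f')$. So $\mathcal A$ is $(2\eta,0)$-distinguishing, and hence also $(0,2\eta)$-distinguishing.

For $\mathrm{Sq}(\mathcal S)$, apply Lemma 15 to each real output and use the Cauchy–Schwarz inequality:
$$
\|f-\tilde f\|_1\le\kappa\sum_l\|c_l-\tilde c_l\|_2\|c_l+\tilde c_l\|_2\le\eta(2+\eta)\,\kappa\sum_l\|c_l\|_2^2\le3\eta .
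$$
The same holds for $f'$. By (4), $\mathcal A$ is $(0,6\eta)$-distinguishing.

*VC dimension.* Let $S^{(b)}$ be the function $S$ of block $b$. Each term of (1) has exactly one leaf from each block, so
$$
\tilde h(x)=\hat h(x)\prod_be^{\nu S^{(b)}(x_b)},
$$
where $\hat h$ is computed with $\lambda_i$ in place of $\tilde N_i$. Thus $x\in A$ if and only if $\hat h(x)>0$.

Fix $M\ge P$ points. For each point and each pair of leaves $i,l$ in the same block $b$, consider
$$
S_i(x_b)-S_l(x_b)\qquad\text{and}\qquad S_i(x_b)-S_l(x_b)+2D .
$$
These are at most $8k^2M$ affine functions of the parameters. Their signs determine all maxima and indicators in Definition 12. Once the signs are fixed, the $M$ values of $\hat h$ are polynomials in the parameters, of degree at most
$$
\Delta=2\big(s+k(12D+1)\big)+1 .
$$
Two applications of Lemma 10 show that $\mathcal A$ picks out at most $(Ck^2M/P)^P(C\Delta M/P)^P$ subsets of the points. If the points are shattered, then $2^{M/P}\le Ck^2\Delta(M/P)^2$. Therefore
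$$
\mathrm{VC}(\mathcal A)=O\big(P\log(k\Delta)\big)=O\big(p\log(2p\log(3/\eta))\big).
$$

*Conclusion.* Apply Lemma 11 with accuracy $\epsilon/2$. For part (a), take $\eta=1/6$ and $(\alpha,\beta)=(1/3,0)$. For part (b), take $\eta=\epsilon/12$ and $(\alpha,\beta)=(0,\epsilon/2)$. ∎

### 7.2 Proof of Theorem 2

Apply Theorem 3(a) to one sum node with $k$ leaves of scope $[d]$. Here $p=kd^2+k$. ∎

### 7.3 Proof of Proposition 5

For $x\in[0,1]$, let $r_j(x)=\pm1$ according to the $j$th binary digit of $x$. Take the class consisting of $f_0=1$ and $f_j=1+2^{-j}r_j$ for $j\ge1$. Since $\mathrm{TV}(f_j,f_0)=2^{-j-1}$, it has nets of the claimed size.

Its subtractive mixtures include $2^jf_j-(2^j-1)f_0=1+r_j$ for every $j$. These densities are at pairwise TV distance $1/2$, and each has KL divergence $\log2$ from $f_0$. A learner with error $1/5$ identifies $j$. If it succeeds with probability $2/3$ from $M$ samples, Fano's inequality for $j$ uniform on $[J]$ gives $(M+1)\log2\ge\frac23\log J$. This fails for large $J$. ∎

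## 8 Previous Work

The closest results are the bounds for nonnegative weights of Ashtiani et al. (2020) and Aden-Ali and Ashtiani (2020). Our proof resembles that of the latter in compressing the leaves, discarding negligible ones, and propagating the error independently of depth. Our codes are real valued, so they are not sample compression schemes in the sense of those papers. Leland and Choi (2026) study circuits over Boolean variables. Their linear lower bound extends to sum-of-squares circuits, while their upper bounds for circuits of known structure use nonnegative weights.

For signed Gaussian mixtures, the VC bound of Karpinski and Macintyre (1997), as stated by Anthony and Bartlett (1999, Theorem 8.14), gives $O(k^4d^4/\epsilon^2)$ samples. For $d=1$, the bound on zeros of Gaussian combinations used by Kalai et al. (2010) already gives $O(k/\epsilon^2)$. Rabusseau and Denis (2014) give a tensor method for spherical components under nondegeneracy conditions. Rudi and Ciliberto (2021) prove nonparametric rates for fitting smooth densities by PSD models. Loconte et al. (2024, 2025) study expressiveness and training.

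Quantitative linear independence of Gaussians is central to parameter estimation and robust learning (Moitra and Valiant, 2010; Liu and Moitra, 2022). Liu and Moitra also use Gaussians multiplied by polynomials as approximations. Those works treat $k$ as a constant, whereas we need singly exponential dependence on it.

Our analytic tools are classical. The Wronskian factorization goes back to Frobenius and to Pólya (1922), and its use for counting zeros in Lemma 16 is due to Voorhoeve and van der Poorten (1975). Lemmas 17 and 19 are analogues, for real quadratic exponents, of estimates of Nazarov (1993) for linear exponents. Uniform growth bounds for analytic families are studied by Roytwarf and Yomdin (1997). Counting sign patterns in stages follows Bartlett et al. (1998).

## 9 Discussion

Allowing negative weights changes the sample complexity of Gaussian mixtures by at most logarithmic factors. A nearly linear bound in the number of parameters also holds for deep signed and squared models with aligned leaves.

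Three questions remain. We do not know whether alignment can be dropped, although it is unnecessary for trees with nonnegative weights. We also do not know whether the factor $\log(2kd)$ in Theorem 2 is needed. Finally, our bounds concern samples only, and we make no claim of computational efficiency.

## Appendix A: Omitted Proofs

We prove Lemma 14 by restricting to lines. An *exponential sum* is a function $g(t)=\sum_iw_ie^{q_i(t)}$ with at most $k$ terms, real $w_i$ and univariate quadratics $q_i$. For $q(t)=at^2+bt+c$, put $\|q\|=\max(|a|,|b|)$. A set of indices $I$ is *$\gamma$-separated* if $\|q_i-q_l\|\ge\gamma$ whenever $i\in I$ and $l\notin I$.

### A.1 Wronskians and Zeros

For the moment, let $g$ be a linear combination of at most $k$ functions $y_i=b_ie^{q_i}$, where the $b_i$ are real polynomials of degree at most $\ell$. Pass to a maximal linearly independent subset $y_1,\dots,y_{k_0}$.

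Let $W_j$ be the Wronskian of $y_1,\dots,y_j$, with $W_0=1$. Then $W_j=\pi_je^{q_1+\dots+q_j}$, where $\pi_j$ is a polynomial of degree at most $j\ell+j(j-1)/2$. It is nonzero because the $y_i$ are analytic and independent. Define
$$
g_j=\frac{W(y_1,\dots,y_j,g)}{W_j},\qquad
h_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}=q_j'+\frac{\pi_j'}{\pi_j}-\frac{\pi_{j-1}'}{\pi_{j-1}} .
$$
These functions satisfy
$$
g_0=g,\qquad g_j=g_{j-1}'-h_jg_{j-1},\qquad g_{k_0}\equiv0. \tag{5}
$$
Indeed, $L_jy=W(y_1,\dots,y_j,y)/W_j$ is the unique monic differential operator of order $j$ that annihilates $y_1,\dots,y_j$. Since $L_{j-1}y_j=W_j/W_{j-1}$, the operator $(\frac d{dt}-h_j)L_{j-1}$ has the same properties.

**Lemma 16.** If $g\not\equiv0$, then $g$ has at most $(k+\ell)^C$ real zeros.

*Proof.* The polynomials $\pi_j$ have at most $k^2(k+\ell)$ real zeros in total. These cut the line into open intervals. On each interval, (5) reads
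$$
g_j=\frac{W_j}{W_{j-1}}\Big(\frac{W_{j-1}}{W_j}\,g_{j-1}\Big)' .
$$
Let $j$ be the first index with $g_j\equiv0$. Then $g_{j-1}$ is a nonzero multiple of $W_j/W_{j-1}$, so it has no zero in the interval. Repeated use of Rolle's theorem shows that $g$ has at most $j-1$ zeros there. ∎

### A.2 Widely Separated Terms Rarely Cancel

We first show that, at most points, an exponential sum grows at nearly the rate of one of its terms. No bound on the exponents is assumed.

**Lemma 17.** Let $g\not\equiv0$ be an exponential sum. Outside a subset of $\mathbb R$ of measure at most $1/32$, we have $g\ne0$ and $\min_i|g'/g-q_i'|\le k^C$.

*Proof.* Use (5) with $y_i=e^{q_i}$. Whenever $g_j\not\equiv0$, put $u_{j,i}=g_j'/g_j-h_i$ for $i\le k_0$.

The function $\pi_jg_j$ is a combination of the $e^{q_i}$ with polynomial coefficients of degree at most $k^2$. For real $y$, the equation $u_{j,i}=y$ implies $g_j'-(h_i+y)g_j=0$. After clearing denominators, Lemma 16 applies with $\ell=O(k^2)$. So $u_{j,i}$ is either constant or takes each value at most $Z=k^C$ times. In both cases, a change of variables gives, for $M>0$,
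$$
\int_{\{|u_{j,i}|\ge M\}}\frac{|u_{j,i}'|}{|u_{j,i}|^{3/2}}\,dt\le Z\int_{|y|\ge M}|y|^{-3/2}\,dy=\frac{4Z}{\sqrt M}.
$$

We claim that, outside a set of measure $k^C/\sqrt M$, the following hold for all $i,j$:

1. If $|u_{j,i}|\ge M$, then $|u_{j,i}'|\le|u_{j,i}|^{3/2}$.
2. $|h_i'-h_j'|\le\sqrt M\,|h_i-h_j|$.
3. $|h_i-q_i'|\le\sqrt M$.

The first follows from the display. For the other two, a nonzero rational function with $O(k^2)$ zeros and poles has logarithmic derivative at most $\sqrt M$ in modulus, except within distance $O(k^2/\sqrt M)$ of those points. Apply this to $h_i-h_j$, if it is nonzero, and to $\pi_i/\pi_{i-1}$.

We also exclude the finitely many zeros of the $\pi_j$ and of those $g_j$ that do not vanish identically. Choose $M=k^C$ so that the excluded measure is at most $1/32$ and $\sqrt M\ge6k$.

Fix a remaining point, and put $\Delta_j=\min_i|u_{j,i}|$ there. Suppose that $g_{j-1}\not\equiv0$ and $\Delta_{j-1}\ge M$. By (5), the function $u=u_{j-1,j}$ equals $g_j/g_{j-1}$. Since $|u|\ge\Delta_{j-1}>0$, we get $g_j\not\equiv0$.

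Let $i$ attain the minimum in $\Delta_{j-1}$. Then $u=u_{j-1,i}+(h_i-h_j)$, so $|h_i-h_j|\le2|u|$. Properties 1 and 2 give
$$
|u'|\le\Delta_{j-1}^{3/2}+2\sqrt M\,|u|\le3\sqrt{\Delta_{j-1}}\;|u| .
$$
Since $u'/u=g_j'/g_j-g_{j-1}'/g_{j-1}$, it follows that
$$
\Delta_j\ge\Delta_{j-1}-3\sqrt{\Delta_{j-1}}\ge\Big(1-\frac1{2k}\Big)\Delta_{j-1}.
$$
If $\Delta_0\ge2M$, induction gives $g_j\not\equiv0$ and $\Delta_j\ge M$ for all $j\le k_0$. This contradicts (5). So $\Delta_0<2M$, and property 3 completes the proof. ∎

**Lemma 18.** There is $\Gamma=k^C$ with the following property. If $g$ is an exponential sum and $I$ is $\Gamma$-separated, then $|g_I|\le2|g|$ on $[-2,2]$, outside a set of measure at most $1/4$.

*Proof.* Put $F=g_I$ and $H=g-g_I$. The claim is trivial if either vanishes identically. Let $K$ be the bound of Lemma 17, let $Z$ be the bound of Lemma 16 for $\ell=0$, and put $\tau=2K+9Z$ and $\Gamma=128k^2\tau$.

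For $i\in I$ and $l\notin I$, write $q_i'-q_l'=2at+b$, where $\max(|a|,|b|)\ge\Gamma$. If $|a|<\Gamma/8$, this has modulus at least $\Gamma/2>\tau$ on $[-2,2]$. Otherwise its modulus exceeds $\tau$ outside a set of measure at most $8\tau/\Gamma$. Over all pairs, these sets have measure at most $1/16$.

Now apply Lemma 17 to $F$ and to $H$. Outside a subset of $[-2,2]$ of total measure at most $1/8$, the function $\phi=\log|H/F|$ satisfies $|\phi'|\ge\tau-2K=9Z$. In particular, $H/F$ is not constant, so it takes each value at most $Z$ times.

The inequality $|F|>2|g|$ means that $H/F\in(-3/2,-1/2)$. The integral of $|\phi'|$ over such points is at most $Z\log3$. Those among them with $|\phi'|\ge9Z$ therefore have measure at most $(\log3)/9<1/8$. ∎

### A.3 Growth of Exponential Sums

**Lemma 19.** Let $R\ge2$, and let $g$ be an exponential sum with $\|q_i\|\le A$ for all $i$. Suppose that $|g|\le1$ on a subset of $[-R,R]$ of measure at least $1/2$. Then
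$$
|g(\zeta)|\le\exp(k^CR+CAR^2)\qquad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|\le R .
$$

*Proof.* We may assume that $g$ is not constant. By Lemma 16, the equations $g=\pm1$ have at most $k^C$ real solutions. So $|g|\le1$ on some interval $[t_0-\rho,t_0+\rho]\subset[-R,R]$ with $\rho=k^{-C}\le1/4$. Write $\mathcal M(r)=\max_{|\zeta-t_0|\le r}|g(\zeta)|$.

Use (5) with $y_i=e^{q_i}$. The $\pi_j$ have at most $k^3$ complex zeros in total. Put $\sigma=\rho/(100k^3)$. We choose a path at distance at least $\sigma$ from all these zeros. It starts at a point $\zeta_0$ with $|\zeta_0-t_0|=\rho/2$, moves radially out to a circle about $t_0$ of radius $r\in[2R,3R]$, and goes once around that circle. Such a path exists because each zero rules out radii of measure at most $2\sigma$ and directions of measure at most $4\pi\sigma/\rho$. Its length is at most $22R$.

Within distance $\sigma/2$ of the path we have
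$$
|h_j|\le H:=11AR+2k^2/\sigma .
$$
Apply (5) and Cauchy's estimate on discs about $\zeta_0$ whose radii decrease from $\sigma/2$ in steps of $\sigma/2k$. This gives $|g_j(\zeta_0)|\le(2H)^k\mathcal M(3\rho/4)$ for all $j$.

By (5), the vector $v=(g_0,\dots,g_{k_0-1})$ satisfies $\|v'\|_\infty\le(H+1)\|v\|_\infty$ along the path. Grönwall's inequality and the maximum principle yield
$$
\mathcal M(r)\le(2H)^ke^{22R(H+1)}\mathcal M(3\rho/4)\le e^{CRH}\mathcal M(3\rho/4), \tag{6}
$$
where the last step uses $H\ge k^2$.

Finally, apply Hadamard's three-circles theorem to $\omega\mapsto g\big(t_0+\rho(\omega+\omega^{-1})/2\big)$, with radii $1$, $2$ and $4$. The first circle maps to the interval on which $|g|\le1$. The second maps to an ellipse that encloses the disc of radius $3\rho/4$ about $t_0$. The third maps into the disc of radius $r$. Hence $\mathcal M(3\rho/4)\le\mathcal M(r)^{1/2}$.

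Together with (6), this gives $\mathcal M(r)\le e^{2CRH}$. The disc $|\zeta|\le R$ lies within distance $r$ of $t_0$, so the lemma follows. ∎

Combining the last two lemmas handles small separations.

**Lemma 20.** Let $g$ be an exponential sum and $\gamma\in(0,1]$. Suppose that $I$ is $\gamma$-separated and that $\|q_i\|\le1$ for $i\in I$. Then
$$
|g_I(0)|\le\exp\big((k/\gamma)^C\big)\int_1^2|g(t)|\,dt .
$$

*Proof.* By homogeneity, it suffices to bound $|g_I(0)|$ when the integral is at most $1$. Then $|g|\le4$ on a subset of $[1,2]$ of measure at least $3/4$.

Join two indices $i,l$ when $\|q_i-q_l\|<\Gamma$, and let $J$ be the union of the components that meet $I$. Then $J$ is $\Gamma$-separated, and $\|q_i\|\le1+k\Gamma$ for $i\in J$. By Lemma 18, $|g_J|\le8$ on a subset of $[1,2]$ of measure at least $1/2$. Lemma 19 with $R=2\Gamma/\gamma$ gives
$$
|g_J|\le\exp\big((k/\gamma)^C\big)\qquad\text{on }[-R,R].
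$$

In the rescaled sum $t\mapsto g_J(\Gamma t/\gamma)$, the set $I$ is $\Gamma$-separated. By Lemma 18 again, $|g_I|\le2|g_J|$ on a subset of $[-R,R]$ of measure at least $1/2$. Applying Lemma 19 to $g_I$ proves the claim. ∎

### A.4 Proof of Lemma 14

The statement is invariant under invertible affine changes of variable, because the Jacobian cancels in $\|f\|_\nu\psi_j$. It is also unchanged if the $N_i$ are multiplied by positive constants. We may therefore assume that $N_j(x)=e^{-|x|^2/2}$. Then $\psi_j(x)\ge e^{-2d}e^{-|x|^2/4}$.

*The cluster.* Write $N_i/N_j=e^{Q_i}$. For a quadratic $Q(x)=x^\top Ax+b^\top x+c$ with $A$ symmetric, put $\|Q\|=\max(\|A\|_{\mathrm{op}},|b|)$.

Let $\gamma=c_0/(kd)$, where $c_0\le1/6$ is a small absolute constant. Join $i$ and $l$ when $\|Q_i-Q_l\|<\gamma$, and let $I$ be the component of $j$. Since $Q_j=0$,
$$
\|Q_i\|\le c_0/d\quad(i\in I),\qquad\|Q_i-Q_l\|\ge\gamma\quad(i\in I,\ l\notin I).
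$$

*A bound on the unit ball.* Fix $z$ with $|z|\le1$. Let $v$ be a standard Gaussian vector and put $q_i(t)=Q_i(z+tv)$. Note that
$$
Q(z+tv)=(v^\top Av)\,t^2+\big((2Az+b)^\top v\big)\,t+Q(z).
$$
Each of the following three events fails with probability at most $1/4$.

1. *$|v|\le2\sqrt d$.* This is Markov's inequality. On this event, $\|q_i\|\le6c_0\le1$ for $i\in I$.

2. *The set $I$ is $\gamma'$-separated for the $q_i$, where $\gamma'=\gamma/(144k^4)$.* Take $Q=Q_i-Q_l$ with $i\in I$ and $l\notin I$. Either $\|A\|_{\mathrm{op}}\ge\gamma/4$ or $|2Az+b|\ge\gamma/2$. In the first case, condition on the part of $v$ orthogonal to an eigenvector whose eigenvalue $\lambda$ has $|\lambda|\ge\gamma/4$. Then $v^\top Av$ is $\lambda v_1^2$ plus a constant, with $v_1$ standard normal. In the second case, the coefficient of $t$ is normal with standard deviation at least $\gamma/2$. In both cases, $\Pr[\|q_i-q_l\|<\gamma']\le3\sqrt{\gamma'/\gamma}=1/(4k^2)$. Take a union bound over the pairs.

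3. *$\int_1^2|f(z+tv)|\,dt\le4\|f\|_\nu$.* For $t\ge1$, the density of $z+tv$ is at most $1$. Jensen's inequality gives $\mathbb E|f(z+tv)|\le\|f\|_\nu$, and Markov's inequality applies.

Fix $v$ for which all three hold. For $t\in[1,2]$ we have $|z+tv|\le5\sqrt d$. So the exponential sum $g(t)=(f/N_j)(z+tv)$ satisfies $\int_1^2|g|\le4e^{13d}\|f\|_\nu$. Since $g_I(0)=G(z)$, Lemma 20 gives
$$
|G(z)|\le\exp\big((kd)^C\big)\|f\|_\nu\qquad\text{for all real }z\text{ with }|z|\le1. \tag{7}
$$

*Extension to all points.* For $x\ne0$, the function $t\mapsto G(tx/|x|)$ is an exponential sum whose exponents have norm at most $c_0$. By (7) it is bounded on $[-1,1]$. Apply Lemma 19 with $R=2+2|x|$. For $|\zeta|\le2$ we get
$$
|G(\zeta x)|\le\exp\Big((kd)^C+k^C(2+2|x|)+Cc_0(2+2|x|)^2\Big)\|f\|_\nu .
$$
By (7), this also holds for $x=0$.

The constant in the last term comes from Lemma 19 and does not depend on $c_0$. Choose $c_0$ so that this term is at most $(1+|x|^2)/8$. The middle term is at most $k^C+|x|^2/8$, after increasing $C$. Hence
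$$
N_j(x)\,|G(\zeta x)|\le\exp\big((kd)^C\big)\|f\|_\nu\,e^{-|x|^2/4}\le e^B\|f\|_\nu\,\psi_j(x)
$$
for some $B=(kd)^C$. ∎
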